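# Zero-Loss Limits of Inf–Sup Neural Networks for a Quadratic Reaction–Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu bound the error of inf–sup neural networks for linear parabolic equations by an approximation error, a sampling error and an optimization gap. Their practical loss measures the initial mismatch in $L^2$ and the lateral mismatch in $L^2(0,T;H^{1/2})$. We study this loss for their nonlinear test equation $u_t-\Delta u-u^2=f$ on the unit cube, assuming that the problem has a smooth solution. In dimension $d\ge6$, we prove that a smooth function is an $L^1$ limit of tanh networks of unrestricted size, with residual and mismatch tending to zero, if and only if it is a supersolution. Consequently, the three error terms can tend to zero in expectation while the true error tends to infinity. The characterization holds for every mismatch norm that dominates $L^1$ and is compactly weaker than $H^1\cap L^3$ on the parabolic boundary. Both thresholds are sharp. For $d\le5$, every such limit solves the equation. With the $H^1\cap L^3$ norm, the loss controls the error away from the final time in every dimension.

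## 1. Introduction

Neural solvers for partial differential equations (PDEs) are intended for dimensions in which no reference solution can be computed. Their output is then judged by the loss, so it matters whether a small loss implies a small error.

The inf–sup method of Huo and Liu [17] minimizes the data mismatch and enforces the equation through a Lagrange multiplier. Chen and Liu [4] extend it to time-dependent problems. For linear equations, they decompose the error into three terms and show that the decomposition survives when the mismatch is measured in norms that require only function values. They also report accurate computations for $u_t-\Delta u-u^2=f$ in dimensions $5$ and $20$, and leave the error analysis of nonlinear operators open.

In this work, we show that their decomposition, with these norms and a constant independent of the network class, does not extend to this equation when $d\ge6$. We also determine what the loss enforces on smooth limits. The equation, the initial condition and the boundary condition all relax to inequalities, and no other constraint remains.

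### 1.1. Related work

**Error bounds.** Mishra and Molinaro [21] bound the error of physics-informed neural networks (PINNs) for semilinear heat equations with globally Lipschitz nonlinearity. For nonlinearities that allow blow-up, conditional a posteriori bounds are available [18]. The quadratic equation considered here also appears as a benchmark for weak adversarial networks [25].

**Failure of residual losses.** Wang, Li, He and Wang [23] show that the $L^2$ residual loss is unstable for a class of high-dimensional Hamilton–Jacobi–Bellman equations. Langer [19] studies nonuniqueness caused by finitely many collocation points. Esteve-Yagüe, Tsai and Osher [8] exhibit a stationary conservation law whose minimizing sequences converge to a non-solution, with a positive infimum of the loss. In our setting a unique smooth solution exists, and the exact integral loss tends to zero.

**Ill-posedness of semilinear heat equations.** The equation $u_t-\Delta u=u^2$ is locally well posed in $L^2$ for $d\le4$; see [2]. For $d=5$, Haraux and Weissler [16] construct a nontrivial solution with zero initial value. Such examples are localized in [3], and Glogić, Hofmanová, Lange and Luongo [13] prove nonuniqueness from singular data below the Joseph–Lundgren exponent. These works produce additional solutions of the same equation. Our limits can satisfy the initial and boundary conditions exactly and violate the equation at every interior point.

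### 1.2. Problem Formulation and Inf–Sup Framework

Let $d\ge2$, $\Omega=(0,1)^d$, $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\Gamma=\Sigma\cup(\Omega\times\{0\})$. Consider

$$
\mathcal F[u]:=u_t-\Delta u-u^2=f\ \text{ in }Q,\qquad u=g\ \text{ on }\Gamma. \tag{1.1}
$$

Throughout, we assume that (1.1) has a solution $u\in C^\infty(\overline Q)$, and we set $M=\|u\|_\infty$. This covers the experiments in [4, Section 6.2]. We write $\|\cdot\|_O$ for the $L^2$ norm over a set $O$.

The Lagrangian of [4, Section 4.3], applied to (1.1), is

$$
\mathcal L(w,v)=\tfrac12\|w-g\|_{P_0}^2+\int_Q(\mathcal F[w]-f)v,\qquad
\|\gamma\|_{P_0}^2=\|\gamma(\cdot,0)\|_\Omega^2+\|\gamma\|^2_{L^2(0,T;H^{1/2}(\partial\Omega))}.
$$

Its empirical version $\widehat{\mathcal L}$ uses independent uniform samples, with pairwise difference quotients for the $H^{1/2}$ seminorm.

Let $(u_n,v_n)$ belong to network classes $\mathcal U\times\mathcal V$. Put $\tilde v=\mathcal F[u_n]-f$, and let $\tilde u$ solve (1.1) with source $f-v_n$. Let $q^*\in\mathcal V$ be a best $L^2$ approximation of $\tilde v$, and $w^*\in\mathcal U$ a best $H^{2,1}$ approximation of $\tilde u$. Define

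$$
\begin{aligned}
I_{NN}&=|\mathcal L(u_n,\tilde v)-\mathcal L(u_n,q^*)|+|\mathcal L(\tilde u,v_n)-\mathcal L(w^*,v_n)|,\\
I_{MC}&=|(\mathcal L-\widehat{\mathcal L})(u_n,q^*)|+|(\mathcal L-\widehat{\mathcal L})(w^*,v_n)|,\\
I_{GP}&=\sup_{q\in\mathcal V}\widehat{\mathcal L}(u_n,q)-\inf_{w\in\mathcal U}\widehat{\mathcal L}(w,v_n).
\end{aligned}
$$

When $\mathcal F$ is a linear convection–diffusion operator, [4, Theorem 4 and Lemma 5] give

$$
\|u_n-u\|_Q^2+\|v_n\|_Q^2\le C\,(I_{NN}+I_{MC}+I_{GP}). \tag{1.2}
$$

The constant is independent of the classes, and the proof applies to every pair in $\mathcal U\times\mathcal V$.

### 1.3. Theoretical Foundations

Our building block is the ground state $W$ of $-\Delta W=W^2$ in $\mathbb R^6$, whose rescalings are called bubbles. A bubble of radius $r$ in a background $w$ obeys the law $\dot r=\frac54wr$, familiar from six-dimensional blow-up [10, 15]. Constructions with finitely many bubbles appear in [6], and concentration along a submanifold in [7]. A bubble can also decay to zero along an entire solution found by Fila and Yanagida [9].

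A fine array of bubbles acts as a nonnegative source in the limit, much as an array of holes produces the extra term of Cioranescu and Murat [5]. One array cannot create a source from nothing, because the law above allows only a bounded growth rate in a bounded background.

The main new step is to use two generations. The second generation sits inside the cores of the first, where the background is very large. Its bubbles grow quickly from negligible size and decay at prescribed times. The source that they produce steers the radii of the first generation at vanishing cost.

### 1.4. Main Contributions

- For $d\ge6$, we prove that the smooth zero-loss limits are exactly the functions $U$ with $\mathcal F[U]\ge f$ in $Q$ and $U\ge g$ on $\Gamma$ (Theorem 6). The mismatch may be measured in $P_0$, in $H^\sigma(\Gamma)$ with $0\le\sigma<1$, or in $L^q(\Gamma)$ with $1\le q<3$. The usual PINN loss is therefore included.
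- For $d\ge6$, we construct tanh networks of growing size for which $I_{NN}+I_{MC}+I_{GP}\to0$ in expectation, for any sample sizes, while $\|u_n-u\|_Q\to\infty$ (Theorem 7).
- We show that both thresholds are sharp by adapting classical estimates. For $d\le5$, all zero-loss limits solve the equation (Theorem 8). For $d\le4$, a sufficiently small loss with the norm $P_0$ controls the error (Theorem 9). With the mismatch in $H^1(\Gamma)\cap L^3(\Gamma)$, the loss controls the error away from $t=T$ for every $d$ (Theorem 10).

### 1.5. Organization of the Paper

Section 2 defines the relaxed loss. Section 3 constructs bubble arrays and computes their residual. Section 4 proves the main results, and Section 5 gives the complementary error bounds. Section 6 discusses limitations. The appendix contains the estimates for the decaying bubble.

## 2. Problem Setup and Relaxation

### 2.1. Reduced Norms and the Relaxed Loss

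For traces on $\Gamma$ of functions in $C^\infty(\overline Q)$, set

$$
\|\gamma\|_E=\|\gamma\|_{H^1(\Gamma)}+\|\gamma\|_{L^3(\Gamma)}.
$$

The $H^1$ norm contains all tangential first derivatives on each face, including $\gamma_t$ on $\Sigma$. We call a norm $\|\cdot\|_P$ on these traces *reduced* if

1. $\|\gamma\|_{L^1(\Gamma)}\le C\|\gamma\|_P$;
2. $\|\gamma_n\|_P\to0$ whenever $\|\gamma_n\|_E$ is bounded and $\|\gamma_n\|_\Gamma\to0$.

By interpolation, $P_0$ is reduced, as are $H^\sigma(\Gamma)$ for $0\le\sigma<1$ and $L^q(\Gamma)$ for $1\le q<3$. For a reduced norm, define the loss and its relaxation by

$$
\mathcal R(w)=\|\mathcal F[w]-f\|_Q+\|w-g\|_P,
$$

$$
\overline{\mathcal R}(U)=\inf\Big\{\liminf_{n\to\infty}\mathcal R(w_n):\ w_n\in C^\infty(\overline Q),\ w_n\to U\text{ in }L^1(Q)\Big\}.
$$

By a diagonal argument, the infimum is attained and $\overline{\mathcal R}$ is lower semicontinuous on $L^1(Q)$. We call $U$ a *zero-loss limit* if $\overline{\mathcal R}(U)=0$.

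Tanh networks with one hidden layer approximate every smooth function in $C^2(\overline Q)$ [22, Theorem 4.1]. By property 2, $\mathcal R$ is continuous in this topology. Hence $\overline{\mathcal R}$ is unchanged if the $w_n$ are required to be such networks.

### 2.2. Zero-Loss Limits Are Supersolutions

We write $a_-=\max(-a,0)$.

**Lemma 1.** *Let $P$ be reduced and $U\in C^\infty(\overline Q)$. Then $\overline{\mathcal R}(U)\ge\|(\mathcal F[U]-f)_-\|_Q$. If $\overline{\mathcal R}(U)=0$, then also $U\ge g$ on $\Gamma$.*

*Proof.* Let $0\le\phi\in C^\infty(\overline Q)$ vanish on $\Sigma$ and at $t=T$. For smooth $w$, integration by parts gives

$$
\begin{aligned}
J(w)&:=\int_Q(\mathcal F[w]-f)\phi+\int_{\Omega\times\{0\}}(w-g)\phi+\int_\Sigma(w-g)|\partial_\nu\phi|\\
&=\int_Q\big[(w-u)(-\phi_t-\Delta\phi)-(w^2-u^2)\phi\big].
\end{aligned}
$$

If $w_n\to U$ in $L^1$, Fatou's lemma yields $J(U)\ge\limsup J(w_n)$. For $0\le\phi\in C_c^\infty(Q)$, it follows that $\int_Q(\mathcal F[U]-f)\phi\ge-\overline{\mathcal R}(U)\|\phi\|_Q$. This proves the first claim.

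If $\overline{\mathcal R}(U)=0$, property 1 gives $J(U)\ge0$ for every $\phi$ as above. Take a cutoff $\vartheta\ge0$ with $\vartheta(0)=1$, and nonnegative test functions $\phi_0$ on the faces. Use $\phi=\phi_0(x)\vartheta(t/\delta)$ at the initial face and $\phi=\phi_0(x',t)\,x_k\vartheta(x_k/\delta)$ at the face $x_k=0$, and similarly at $x_k=1$. Letting $\delta\to0$ gives $U\ge g$. ∎

## 3. Construction

In Sections 3 and 4, $d\ge6$ and $P$ is reduced. We write $x=(y,z)\in\mathbb R^6\times\mathbb R^{d-6}$. When $d=6$, the variable $z$ is absent.

### 3.1. The Ground State and Its Decay

On $\mathbb R^6$, with $L^2$ inner product $\langle\cdot,\cdot\rangle$, let

$$
W(\xi)=\Big(1+\frac{|\xi|^2}{24}\Big)^{-2},\qquad \Lambda=2+\xi\cdot\nabla,\qquad Z=-\Lambda W,\qquad \mathcal A=\Delta+2W.
$$

Then $-\Delta W=W^2$ and $\mathcal AZ=0$. Set $c_W=\langle W,W\rangle$ and $c_Z=\langle Z,Z\rangle$.

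**Lemma 2.** *The function $Z$ changes sign, and*

$$
2\langle W,Z\rangle=\tfrac54c_Z,\qquad \langle(\Lambda+1)Z,Z\rangle=0. \tag{3.1}
$$

*If $O\subset Q$ is open and $H\in L^2(\mathbb R^6\times O)$ is radial in $\xi$, then*

$$
\inf_q\|H-\mathcal Aq\|^2_{\mathbb R^6\times O}=c_Z^{-1}\|\langle H,Z\rangle\|_O^2, \tag{3.2}
$$

*where $q$ ranges over the functions in $C_c^\infty(\mathbb R^6\times O)$ that are radial in $\xi$.*

*Proof.* With $\sigma=|\xi|^2/24$, we have $Z=2(\sigma-1)(1+\sigma)^{-3}$. The radial measure is a constant multiple of $\sigma^2d\sigma$, and

$$
\int_0^\infty W^2\sigma^2\,d\sigma=\tfrac13,\qquad\int_0^\infty Z^2\sigma^2\,d\sigma=\tfrac8{15}.
$$

The operator $\Lambda+1=3+\xi\cdot\nabla$ is skew-symmetric. Hence $\langle W,Z\rangle=c_W$, and (3.1) follows.

A radial $L^2$ function orthogonal to $\mathcal Aq$ for all radial test functions $q$ is a smooth radial solution of $\mathcal Ah=0$. It is determined by $h(0)$, so it is a multiple of $Z$. Thus the functions $\mathcal Aq$ are dense in the radial part of $Z^\perp$. Finite sums of tensor products give (3.2). ∎

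**Lemma 3.** *There is a smooth solution $0\le V\le W$ of $V_s=\Delta V+V^2$ on $\mathbb R^6\times\mathbb R$ with the following properties, where $\mathcal D=\Lambda+2s\partial_s$ and $k=0,1,2$:*

*(a) $|\mathcal D^kV|\le CW$, $|\nabla V|\le C(1+|\xi|)^{-5}$, and $V_s\in L^2(\mathbb R^6\times\mathbb R)$;*

*(b) $|\mathcal D^kV-\Lambda^kW|\le Ce^{cs}W$ for $s\le0$, with $c>0$;*

*(c) $\|\mathcal D^kV(\cdot,s)\|_{\mathbb R^6}\to0$ as $s\to+\infty$.*

The existence of an orbit from $W$ to $0$ is due to [9]. The appendix gives a proof that includes these bounds.

### 3.2. Arrays of Bubbles

Call $\psi$ *admissible* if $\psi=\eta^2$ with $0\le\eta\in C_c^\infty(Q)$. Fix admissible functions $\psi_1,\dots,\psi_N$ and decay times $t_1,\dots,t_N>0$, which may exceed $T$.

Choose disjoint closed balls $\overline B(a_i,2\kappa)\subset(0,1)^6$, $1\le i\le N$. Choose $\chi\in C_c^\infty(B(0,2\kappa))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\kappa)$. For $\ell^{-1}\in\mathbb N$, $j\in\{0,\dots,\ell^{-1}-1\}^6$ and $\epsilon>0$, put

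$$
y_{ij}=\ell(j+a_i),\qquad \chi_{ij}(y)=\chi\Big(\frac{y-y_{ij}}\ell\Big),\qquad r_{ij}(z,t)=\ell^3\big(\psi_i(y_{ij},z,t)+\epsilon\big),
$$

$$
\xi_{ij}=\frac{y-y_{ij}}{r_{ij}},\qquad B_{ij}=r_{ij}^{-2}\,V\Big(\xi_{ij},\frac{t-t_i}{r_{ij}^2}\Big),\qquad b_\ell=\sum_{i,j}\chi_{ij}B_{ij}.
$$

The summands are smooth and have disjoint supports, which we call tubes.

We first choose $\epsilon$. The function $b_\ell$ vanishes near the faces on which a coordinate of $y$ equals $0$ or $1$. On the remaining faces of $\Gamma$, every $r_{ij}$ equals the constant $r=\ell^3\epsilon$. On these faces $\int B_{ij}^2\,dy\le c_Wr^2$. By scaling and Lemma 3(a), the integrals

$$
\int|\nabla_yB_{ij}|^2dy,\qquad\int B_{ij}^3\,dy,\qquad\iint|\partial_tB_{ij}|^2dy\,dt
$$

are bounded independently of $r$, the last being needed only on lateral faces. Thus, for fixed $\ell$ and $\epsilon\to0$, the trace of $b_\ell$ is bounded in $E$ and tends to zero in $L^2(\Gamma)$. We fix $\epsilon=\epsilon_\ell\in(0,\ell]$ such that

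$$
\|b_\ell\|_P\le\ell. \tag{3.3}
$$

For a profile $H(\xi;x,t)$, define

$$
S_iH=\sum_j\chi_{ij}\,\ell^3r_{ij}^{-3}\,H(\xi_{ij};y_{ij},z,t).
$$

A change of variables gives

$$
\|S_iH\|_Q^2\le\sum_j\ell^6\iint\|H(\cdot\,;y_{ij},z,t)\|^2_{\mathbb R^6}\,dz\,dt. \tag{3.4}
$$

The right side is a Riemann sum in $y$ for $\|H\|^2_{\mathbb R^6\times Q}$.

### 3.3. The Residual of an Array

The deviation of a radius profile $\psi$ from its natural law in a background $w$ is

$$
\mathcal M_w\psi=\psi_t-\Delta_z\psi-\tfrac54w\psi.
$$

**Proposition 4.** *Let $w\in C^\infty(\overline Q)$ and $O_i=\{\psi_i>0,\ t<t_i\}$. Let $K_i\in C_c^\infty(\mathbb R^6\times O_i)$ be radial in $\xi$, and set*

$$
m=c_W\sum_i\psi_i^2\mathbf 1_{\{t<t_i\}},\qquad
\mathcal E^2=c_Z\sum_i\big\|\mathcal M_w\psi_i-c_Z^{-1}\langle K_i,Z\rangle\big\|^2_{O_i}.
$$

*For every $\delta>0$, there are $p_\ell\in C^\infty(\overline Q)$ such that, as $\ell\to0$,*

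$$
\|p_\ell\|_{L^1(Q)}+\|p_\ell\|_P\to0,\qquad \|p_\ell-b_\ell\|_\infty=O(1),
$$

*and*

$$
\limsup_{\ell\to0}\Big\|\mathcal F[w+p_\ell]-\mathcal F[w]+m-\sum_iS_iK_i\Big\|_Q\le\mathcal E+\delta. \tag{3.5}
$$

*Proof.* Constants may depend on all the fixed data and on $\delta$, but not on $\ell$. In identities between functions, $o(1)$ refers to $L^2(Q)$.

*Step 1: the error inside the tubes.* For a constant $r$, the function $r^{-2}V(y/r,(t-t_i)/r^2)$ solves $\mathcal F=0$. Its first two derivatives in $r$ are $-r^{-3}\mathcal DV$ and $r^{-4}(\mathcal D^2+\mathcal D)V$. The chain rule gives

$$
(\partial_t-\Delta)B_{ij}-B_{ij}^2-2w(y_{ij},z,t)B_{ij}=\ell^3r_{ij}^{-3}H_i^\ell(\xi_{ij};y_{ij},z,t),
$$

where, with $\psi=\psi_i=\eta^2$,

$$
H_i^\ell=-(\psi_t-\Delta_z\psi)\,\mathcal DV-\frac{|\nabla_z\psi|^2}{\psi+\epsilon}(\mathcal D^2+\mathcal D)V-2w(\psi+\epsilon)V.
$$

Here $V$ and its derivatives are evaluated at $s=(t-t_i)\ell^{-6}(\psi+\epsilon)^{-2}$.

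Since $\eta\ge0$, its gradient vanishes at its zeros. By Dini's theorem, $|\nabla_z\psi|^2/(\psi+\epsilon)\to4|\nabla_z\eta|^2$ uniformly. Lemma 3 now shows that $|H_i^\ell|\le CW$. It also shows that $H_i^\ell\to H_i$ in $L^2(\mathbb R^6)$, uniformly on $\{|t-t_i|\ge\ell\}$, where

$$
H_i=\mathbf 1_{\{t<t_i\}}\Big[(\psi_t-\Delta_z\psi)Z+4|\nabla_z\eta|^2(\Lambda+1)Z-2w\psi W\Big].
$$

By (3.4), $S_i(H_i^\ell-H_i)=o(1)$. The profile $H_i$ vanishes outside $O_i$, and (3.1) gives

$$
\langle H_i,Z\rangle=c_Z\,\mathcal M_w\psi_i\quad\text{on }O_i. \tag{3.6}
$$

We have $\|b_\ell\|_Q\le C$, and $|w-w(y_{ij},z,t)|\le C\ell$ on each tube. Therefore

$$
\mathcal F[w+b_\ell]-\mathcal F[w]=(\partial_t-\Delta-2w)b_\ell-b_\ell^2=c_\ell+\sum_iS_iH_i+o(1), \tag{3.7}
$$

with the cutoff error

$$
c_\ell=\sum_{i,j}\Big[-2\nabla\chi_{ij}\cdot\nabla_yB_{ij}-B_{ij}\Delta\chi_{ij}+\chi_{ij}(1-\chi_{ij})B_{ij}^2\Big].
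$$

*Step 2: the limit of the cutoff error.* For $|y-y_{ij}|\ge\kappa\ell$, Lemma 3(a) gives $B_{ij}\le Cr_{ij}^2\ell^{-4}$ and $|\nabla_yB_{ij}|\le Cr_{ij}^2\ell^{-5}$. Hence, on the tube $(i,j)$,

$$
|c_\ell|\le C\big(\psi_i(y_{ij},z,t)+\epsilon\big)^2. \tag{3.8}
$$

Since $\int_{|\xi|<R}W\le CR^2$, each tube contributes at most $C\ell^8$ to the $L^1$ norms of $b_\ell$ and $S_iH_i$. There are $N\ell^{-6}$ tubes, so these functions tend to zero in $L^1(Q)$.

For $\phi\in C_c^\infty(Q)$, the bound $V\le W\in L^2$ gives, uniformly in $j,z,t$,

$$
\int\phi\,\chi_{ij}^2B_{ij}^2\,dy=r_{ij}^2\,\phi(y_{ij},z,t)\,\Big\|V\Big(\cdot,\frac{t-t_i}{r_{ij}^2}\Big)\Big\|_{\mathbb R^6}^2+o(\ell^6).
$$

Summing and using Lemma 3(b),(c), we find that $b_\ell^2\to m$ in distributions. By (3.7), $c_\ell\to-m$ in distributions. By (3.8), the convergence is weak-$*$ in $L^\infty(Q)$.

*Step 3: the outer correction.* Let $\tilde\omega_\ell$ be the space–time convolution of $-(c_\ell+m)\mathbf 1_Q$ with the heat kernel of $\mathbb R^d$. The kernel and its spatial gradient are integrable on $\mathbb R^d\times(0,T)$. Hence $\tilde\omega_\ell$ and $\nabla\tilde\omega_\ell$ are equicontinuous and tend to zero pointwise, and so uniformly on $\overline Q$.

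Fix $\zeta\in C_c^\infty(Q)$ equal to $1$ near the supports of the $\psi_i$. By (3.8), $(1-\zeta)(c_\ell+m)\to0$ uniformly. Mollifying $\zeta\tilde\omega_\ell$ at a sufficiently small scale, we obtain $\omega_\ell\in C_c^\infty(Q)$ with

$$
\|\omega_\ell\|_\infty\to0,\qquad(\partial_t-\Delta)\omega_\ell=-c_\ell-m+o(1). \tag{3.9}
$$

*Step 4: the inner correction.* By (3.2) and (3.6), there are radial $q_i\in C_c^\infty(\mathbb R^6\times O_i)$ with

$$
\sum_i\|H_i-K_i-\mathcal Aq_i\|^2_{\mathbb R^6\times Q}\le(\mathcal E+\delta)^2. \tag{3.10}
$$

Set

$$
\beta_\ell=\sum_{i,j}\ell^3r_{ij}^{-1}q_i(\xi_{ij};y_{ij},z,t).
$$

On the support of a summand, $\xi_{ij}$ is bounded, while $\psi_i(y_{ij},z,t)$ and $t_i-t$ are bounded below by positive constants. Thus $r_{ij}$ is comparable to $\ell^3$ there, and $\chi_{ij}=1$ for small $\ell$.

It follows that $\beta_\ell$, $\partial_t\beta_\ell$ and $\Delta_z\beta_\ell$ are uniformly bounded. They are supported in a compact subset of $Q$ of measure $O(\ell^{12})$. Using Lemma 3(b) to replace $V$ by $W$ on this set, we get

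$$
\mathcal F[w+b_\ell+\beta_\ell]-\mathcal F[w+b_\ell]=-(\Delta_y+2b_\ell)\beta_\ell+o(1)=-\sum_iS_i\mathcal Aq_i+o(1).
$$

Finally, let $p_\ell=b_\ell+\beta_\ell+\omega_\ell$. The quadratic terms containing $\omega_\ell$ are $o(1)$, because $w+b_\ell+\beta_\ell$ is bounded in $L^2$. Together with (3.7) and (3.9), this gives

$$
\mathcal F[w+p_\ell]-\mathcal F[w]+m-\sum_iS_iK_i=\sum_iS_i(H_i-K_i-\mathcal Aq_i)+o(1).
$$

The summands on the right have disjoint supports. Their Riemann sums in (3.4) converge, since the integrals being summed are continuous in $y$. Thus (3.10) implies (3.5). The remaining assertions follow from (3.3) and the bounds above. ∎

## 4. Error Analysis

### 4.1. Absorbing a Nonnegative Residual

The next lemma supplies the second generation of bubbles. It removes a residual $\theta^2$ at a cost measured by $\theta$, without any derivatives in $y$. This is a large gain when the residual is concentrated in thin tubes.

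**Lemma 5.** *Let $w\in C^\infty(\overline Q)$, let $\theta$ be admissible, and let $a>0$ be smooth near $\operatorname{supp}\theta$. Suppose that*

$$
|a-w|+|\partial_t\log a|+|\nabla_z\log a|+|\Delta_z\log a|\le M_1\quad\text{on }\operatorname{supp}\theta. \tag{4.1}
$$

*Put $\Theta=\theta+|\theta_t|+|\nabla_z\theta|+|\Delta_z\theta|$. Then*

$$
\overline{\mathcal R}(w)\le\|\mathcal F[w]-f-\theta^2\|_Q+\|w-g\|_P+C\|\Theta\|_Q,
$$

*where $C$ depends only on $M_1$.*

*Proof.* For any admissible family, Proposition 4 with $K_i=0$ gives

$$
\overline{\mathcal R}(w)\le\|\mathcal F[w]-f-m\|_Q+\|w-g\|_P+\Big(c_Z\sum_i\|\mathcal M_w\psi_i\|_{O_i}^2\Big)^{1/2}. \tag{4.2}
$$

Define

$$
\Psi(x,t;\sigma)=\Big(\frac{5a}{2c_W}\Big)^{1/2}\theta\,e^{-5a\sigma/4},\qquad\text{so that}\qquad c_W\int_0^\infty\Psi^2\,d\sigma=\theta^2.
$$

For $h^{-1}\in\mathbb N$ and $1\le i\le h^{-2}$, take $t_i=ih$ and $\psi_i(x,t)=\sqrt h\,\Psi(x,t;t_i-t)$. These functions are admissible. Since $\Psi_\sigma=-\frac54a\Psi$,

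$$
\mathcal M_w\psi_i=\sqrt h\,\Big[\Psi_t-\Delta_z\Psi+\tfrac54(a-w)\Psi\Big]_{\sigma=t_i-t}.
$$

For $\sigma=t_i-t>0$, assumption (4.1) therefore gives

$$
|\mathcal M_w\psi_i|^2\le C\,h\,\Theta^2\,a(1+a\sigma)^4e^{-5a\sigma/2}.
$$

On $\operatorname{supp}\theta$, the function $a$ takes values in a compact subset of $(0,\infty)$. As $h\to0$, the sums over $t_i>t$ thus converge uniformly to integrals over $\sigma>0$. In particular, $m\to\theta^2$ uniformly. Moreover,

$$
\int_0^\infty a(1+a\sigma)^4e^{-5a\sigma/2}\,d\sigma
$$

is an absolute constant. Letting $h\to0$ in (4.2) proves the lemma. ∎

### 4.2. Characterization of Zero-Loss Limits

**Theorem 6.** *Let $d\ge6$, let $P$ be reduced, and assume that (1.1) has a solution $u\in C^\infty(\overline Q)$. For $U\in C^\infty(\overline Q)$, the following are equivalent:*

*(1) There are tanh networks $u_n$ with $u_n\to U$ in $L^1(Q)$ and $\mathcal R(u_n)\to0$.*

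*(2) $\mathcal F[U]\ge f$ in $Q$ and $U\ge g$ on $\Gamma$.*

*Moreover, every $U\in C^\infty(\overline Q)$ with $U=g$ on $\Gamma$ satisfies*

$$
\overline{\mathcal R}(U)=\|(\mathcal F[U]-f)_-\|_Q. \tag{4.3}
$$

*Proof.* Lemma 1 gives (1) $\Rightarrow$ (2) and the lower bound in (4.3).

*Step 1: the first generation.* Let $w\in C^\infty(\overline Q)$ satisfy $w=g$ on $\Gamma$. Fix an admissible $\psi$ and $\delta>0$, and put $O=\{\psi>0\}$.

Since $Z$ changes sign, there are radial functions

$$
0\le k_\pm\in C_c^\infty(\{\pm Z>0\}),\qquad \langle k_\pm^4,Z\rangle=\pm c_Z.
$$

Choose $0\le\alpha_\pm\in C_c^\infty(O)$ with

$$
c_Z^{1/2}\,\|\mathcal M_w\psi-\alpha_+^4+\alpha_-^4\|_O\le\delta.
$$

Set $k=\alpha_+k_++\alpha_-k_-$ and $K=k^4$. The supports of $k_\pm$ are disjoint, so $\langle K,Z\rangle=c_Z(\alpha_+^4-\alpha_-^4)$.

Apply Proposition 4 with $N=1$, $\psi_1=\psi$, $t_1=2T$ and $K_1=K$, and drop the index $i$. The functions $w_\ell=w+p_\ell$ converge to $w$ in $L^1$, their mismatch tends to zero in $P$, and

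$$
\limsup_{\ell\to0}\|\mathcal F[w_\ell]-f-SK\|_Q\le\|\mathcal F[w]-f-c_W\psi^2\|_Q+2\delta. \tag{4.4}
$$

*Step 2: the second generation.* For small $\ell$, we have $SK=\theta_\ell^2$ with the admissible function

$$
\theta_\ell=\sum_j(\ell^3r_j^{-3})^{1/2}\,k^2(\xi_j;y_j,z,t).
$$

On its support, $r_j$ is comparable to $\ell^3$ and $\xi_j$ is bounded. The derivatives of $\log r_j$ in $(z,t)$ of orders one and two are also bounded there. Hence the function $\Theta_\ell$ of Lemma 5 is $O(\ell^{-3})$ and is supported on a set of measure $O(\ell^{12})$. Therefore

$$
\|\Theta_\ell\|_Q\le C\ell^3.
$$

On the $j$-th tube, take $a=r_j^{-2}W(\xi_j)$. Then $\log a=-2\log r_j+\log W(\xi_j)$ has bounded first and second derivatives in $(z,t)$ on $\operatorname{supp}\theta_\ell$. On the same set, Lemma 3(b) gives

$$
|a-w_\ell|\le\|w\|_\infty+\|p_\ell-b_\ell\|_\infty+Cr_j^{-2}e^{-cT/r_j^2}\le C.
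$$

So (4.1) holds for $w_\ell$, with $M_1$ independent of $\ell$. Applying Lemma 5 for each fixed $\ell$, we obtain

$$
\overline{\mathcal R}(w_\ell)\le\|\mathcal F[w_\ell]-f-SK\|_Q+\|p_\ell\|_P+C\ell^3.
$$

By (4.4) and lower semicontinuity,

$$
\overline{\mathcal R}(w)\le\|\mathcal F[w]-f-c_W\psi^2\|_Q+2\delta.
$$

The functions $c_W\psi^2=c_W\eta^4$ are dense among the nonnegative functions in $L^2(Q)$. Taking the infimum over $\psi$ and $\delta$ proves (4.3).

*Step 3: the initial and boundary data.* Assume (2), and put $e=U-u$. Then $e_t-\Delta e-(U+u)e\ge0$, so $e\ge0$ by the maximum principle.

The function $\varphi=t\prod_k\sin(\pi x_k)$ is positive in $Q$, vanishes on $\Gamma$, and satisfies $(\partial_t-\Delta)\varphi\ge0$. Define

$$
e_n=\Phi\big(e+\tfrac1n,\,n\varphi\big),\qquad\Phi(a,b)=\frac{ab}{a+b}.
$$

Each $e_n$ is smooth on $\overline Q$ and vanishes on $\Gamma$. Also $0\le e_n\le e+1$, and $e_n\to e$ pointwise in $Q$.

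The function $\Phi$ is concave and nondecreasing in each variable. Hence

$$
\mathcal F[u+e_n]-f\ge\lambda_n(e_t-\Delta e)-2ue_n-e_n^2,\qquad
\lambda_n=\Big(\frac{n\varphi}{e+1/n+n\varphi}\Big)^2.
$$

The right side converges boundedly and pointwise to $\mathcal F[U]-f\ge0$. By (4.3), $\overline{\mathcal R}(u+e_n)\to0$. Lower semicontinuity gives $\overline{\mathcal R}(U)=0$, which is (1) by Section 2.1. ∎

**Remark 1.** Every problem (1.1) with a smooth solution has many supersolutions. For $\delta>0$, the function

$$
U_\delta=u+\frac{\exp(2M(t-T))}{T+\delta-t}
$$

satisfies (2), and $\|U_\delta-u\|_Q\to\infty$ as $\delta\to0$. For small $c>0$, the function $U=u+c\exp((2M+1)t)\,\varphi$ equals $g$ on $\Gamma$ and satisfies $\mathcal F[U]>f$ throughout $Q$.

**Remark 2.** For $d=6$, all arrays vanish near $\Sigma$. The smooth approximating functions can then satisfy the lateral condition exactly, so the reduced initial norm alone causes the failure. For $d\ge7$, the tubes also meet $\Sigma$.

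### 4.3. Failure of the Error Decomposition

Let $\mathcal U^{(N)}$ be the class of tanh networks with one hidden layer, at most $N$ neurons, and all parameters bounded by $N$.

**Theorem 7.** *Let $d\ge6$, assume that (1.1) has a smooth solution $u$, and let $U\in C^\infty(\overline Q)$ satisfy condition (2) of Theorem 6. Let $\mathcal V_n$ be any dual classes that are compact in $C(\overline Q)$ and contain $0$. Then there are $N_n\to\infty$ and $u_n\in\mathcal U^{(N_n)}$ such that $u_n\to U$ in $L^1(Q)$ and, for the pairs $(u_n,v_n)=(u_n,0)$,*

$$
\mathbb E\,(I_{NN}+I_{MC}+I_{GP})\to0 \tag{4.5}
$$

*uniformly in the sample sizes. There is also a sequence satisfying (4.5) with $\|u_n-u\|_Q\to\infty$.*

*Proof.* Put $M_n=1+\sup_{q\in\mathcal V_n}\|q\|_\infty$. By Theorem 6 with $P=P_0$, we can choose networks $u_n\to U$ with $M_n\mathcal R(u_n)\to0$. Choose $N_n\to\infty$ such that $u_n\in\mathcal U^{(N_n)}$.

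Write $\mathcal B(w)=\frac12\|w-g\|_{P_0}^2$, and let $\widehat{\mathcal B}(w)\ge0$ be its empirical version. For fixed $w$, we have $\mathbb E\widehat{\mathcal B}(w)\le\mathcal B(w)$. Let $\rho_n=\|\tilde v\|_{L^1(Q)}$, and let $\widehat\rho_n$ be its Monte Carlo estimate.

Since $v_n=0$, we have $\tilde u=u$. Density and the trace theorem give $\mathcal B(w^*)\to0$. Since $0\in\mathcal V_n$, we have $\|\tilde v-q^*\|_Q\le\|\tilde v\|_Q$. The definitions now give

$$
\begin{aligned}
I_{NN}&\le\|\tilde v\|_Q^2+\mathcal B(w^*),\\
I_{MC}&\le(\mathcal B+\widehat{\mathcal B})(u_n)+(\mathcal B+\widehat{\mathcal B})(w^*)+M_n(\rho_n+\widehat\rho_n),\\
0\le I_{GP}&\le\widehat{\mathcal B}(u_n)+M_n\widehat\rho_n.
\end{aligned}
$$

Neither $u_n$ nor $w^*$ depends on the samples, so taking expectations proves (4.5).

By Fatou's lemma, $\liminf\|u_n-u\|_Q\ge\|U-u\|_Q$. A diagonal choice with the functions $U_\delta$ of Remark 1 gives the last assertion. ∎

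**Remark 3.** For (1.1) with $d\ge6$, the bound (1.2) therefore cannot hold for all pairs with a constant independent of the classes. It cannot be restored by replacing its right side with another function of $I_{NN}+I_{MC}+I_{GP}$ that tends to zero at the origin. The multiplier in the example is exact. Theorem 7 does not contradict the error bounds of [4], which concern linear equations.

## 5. Error Bounds

We now show that the restrictions on the dimension and on the norm in Theorem 6 are necessary.

### 5.1. Dimensions Below Six

The first result adapts the Gidas–Spruck integral estimate [11], in the parabolic form of Bidaut-Véron [1], to approximate solutions of either sign.

**Theorem 8.** *Let $d\le5$. Suppose that $w_n\in C^\infty(\overline Q)$, $w_n\to U$ in $L^1(Q)$ and $\mathcal F[w_n]\to f$ in $L^2(Q)$. Then $w_n\to U$ in $L^2_{\rm loc}(Q)$, and $\mathcal F[U]=f$ in distributions.*

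*Proof.* It suffices to bound $w_n$ in $L^4_{\rm loc}(Q)$. Fix $\zeta=\zeta_0^8$ with $\zeta_0\in C_c^\infty(Q)$ and $0\le\zeta_0\le1$.

Let $\pi_n$ be the heat potential of $\mathcal F[w_n]\mathbf 1_Q$. The heat kernel lies in $L^{4/3}(\mathbb R^d\times(0,T))$, so $\pi_n$ is bounded in $L^4(Q)$. The functions $w_n-\pi_n$ are smooth and supercaloric in $Q$, and bounded in $L^1$. By the local maximum estimate, they are locally uniformly bounded below.

Choose $C_0$ independent of $n$ such that $h=w_n-\pi_n+C_0\ge1$ on $\operatorname{supp}\zeta$. Then

$$
G:=\Delta h+h^2=h_t-R,\qquad R=2h(\pi_n-C_0)+(\pi_n-C_0)^2.
$$

Put $\Xi=h+|G|^{1/2}+|\nabla h|/\sqrt h$ and $X=\int\zeta\,\Xi^4$. Write $\simeq$ for equality up to an error that, for every $\delta>0$, is at most $\delta X+C_\delta$ in absolute value, with $C_\delta$ independent of $n$. By Young's inequality,

$$
\int\zeta R^2\simeq0,\qquad\int|\nabla\zeta|\,\Xi^{7/2}\simeq0,\qquad\int\zeta^{3/4}\,\Xi^3\simeq0.
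$$

Since $|\zeta_t|+|D^2\zeta|+|\nabla\zeta|^2/\zeta\le C\zeta^{3/4}$, these bounds cover all cutoff terms below. First,

$$
\int\zeta G^2\simeq\int\zeta Gh_t=\int\zeta_t\big(\tfrac12|\nabla h|^2-\tfrac13h^3\big)-\int h_t\nabla h\cdot\nabla\zeta\simeq0.
$$

Set $I=\int\zeta h^4$, $A=\int\zeta|\nabla h|^4/h^2$ and $B=\int\zeta|\nabla h|^2\Delta h/h$. Using $\Delta h=G-h^2$ and integrating by parts, we find

$$
\int\zeta|D^2h|^2\simeq\int\zeta(\Delta h)^2\simeq I,\qquad
\int\zeta\,\frac{D^2h(\nabla h,\nabla h)}h\simeq\frac{A-B}2,
$$

$$
B\simeq-\int\zeta h|\nabla h|^2\simeq\tfrac12\int\zeta h^2\Delta h\simeq-\tfrac12I.
$$

Since $d\le5$, the trace inequality for symmetric matrices gives

$$
\Big|D^2h-\frac65\frac{\nabla h\otimes\nabla h}h\Big|^2\ge\frac15\Big(\Delta h-\frac65\frac{|\nabla h|^2}h\Big)^2.
$$

Integrated against $\zeta$, the left side is $\simeq\frac25I+\frac6{25}A$ and the right side is $\simeq\frac{11}{25}I+\frac{36}{125}A$. Hence $\frac1{25}I+\frac6{125}A\simeq0$. As $X\le C(I+A+\int\zeta G^2)$, we conclude that $X$ is bounded. ∎

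For the remaining two results, set $e=w-u$, $\gamma=e|_\Gamma$ and $\rho=\mathcal F[w]-f$. Then

$$
e_t-\Delta e-e^2=2ue+\rho. \tag{5.1}
$$

The next theorem is a standard small-data argument, adapted to the norm $P_0$.

**Theorem 9.** *Let $2\le d\le4$ and $P=P_0$. There are $\varepsilon_0,C>0$, depending only on $T$ and $M$, such that $\|w-u\|_{L^3(Q)}\le C\mathcal R(w)$ for all $w\in C^\infty(\overline Q)$ with $\mathcal R(w)\le\varepsilon_0$.*

*Proof.* By comparison, $|e|$ is at most $\exp(2MT)$ times the sum of the free heat evolution of $|\gamma(\cdot,0)|$, the heat potential of $e^2+|\rho|$, and the half-space Poisson integrals of $|\gamma|$ from the $2d$ faces. All data are extended by zero. We estimate these terms in space–time $L^3$.

The first is bounded by $C\|\gamma(\cdot,0)\|_\Omega$, by the energy estimate and the embedding $L^\infty L^2\cap L^2H^1\subset L^{2+4/d}$.

The heat semigroup maps $L^{3/2}$ to $L^3$ with norm at most $Ct^{-d/6}\le Ct^{-2/3}$. By the Hardy–Littlewood–Sobolev inequality in time [14], the heat potential maps space–time $L^{3/2}$ to $L^3$.

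The Poisson kernel is the tangential heat kernel times $(4\pi)^{-1/2}x_kt^{-3/2}\exp(-x_k^2/4t)$. This factor has norm $Ct^{-5/6}$ in $L^3(dx_k)$. By the same inequality, the Poisson integral maps $L^2(0,T;L^3)$ on a face to space–time $L^3$. The faces have dimension at most three, so $H^{1/2}\subset L^3$ on them.

Thus $X(t)=\|e\|_{L^3(\Omega\times(0,t))}$ satisfies $X\le C(\mathcal R(w)+X^2)$. Since $X$ is continuous and $X(0)=0$, the claim follows. ∎

**Remark 4.** For $d=5$, an obstruction to such a bound is already known. The Haraux–Weissler solution [16] has the form $t^{-1}\Phi_0(x/\sqrt t)$ with $\Phi_0$ positive and rapidly decreasing. Its squared $L^2$ norm is $ct^{1/2}$, so its time translates have vanishing initial mismatch relative to zero data. Their limit still solves the equation, as Theorem 8 requires.

### 5.2. The Energy Norm

The last estimate is a multiplier form of the energy arguments of Levine [20] and Giga and Kohn [12], combined with Rellich's identity.

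**Theorem 10.** *Let $d\ge2$ and $0<T'<T$. For all $w\in C^\infty(\overline Q)$,*

$$
\|w-u\|^2_{\Omega\times(0,T')}\le C\,\mathcal N,\qquad
\mathcal N=\|\mathcal F[w]-f\|_Q^2+\|w-g\|_{H^1(\Gamma)}^2+\|w-g\|_{L^3(\Gamma)}^3,
$$

*where $C$ depends only on $d$, $T$, $T'$ and $M$.*

*Proof.* Let $\lambda=6+17MT$, $\omega=(T-t)^\lambda$, $k=\lambda/(T-t)$ and $J=e_t-ke/3$. Then $\omega Je^2=\frac13(\omega e^3)_t$. Multiplying (5.1) by $\omega J$ and integrating gives

$$
\begin{aligned}
Y&:=\int_Q\omega\Big[J^2+\frac{\lambda-3}{18\lambda}k^2e^2+\frac k6|\nabla e|^2\Big]\\
&=\int_Q\omega J(2ue+\rho)+\int_\Sigma\omega J\,\partial_\nu e
+\int_{\Omega\times\{0\}}\omega\Big[\frac12|\nabla e|^2-\frac13e^3+\frac k6e^2\Big].
\end{aligned}
$$

Our choice of $\lambda$ gives $(\lambda-3)/(18\lambda)\ge1/36$ and $|2ueJ|\le\frac14J^2+\frac1{72}k^2e^2$. On $\Sigma$ we have $J=\gamma_t-k\gamma/3$, and $\omega k^2$ is bounded. Hence, for every $\delta>0$,

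$$
Y\le C_\delta\,\mathcal N+\delta\int_\Sigma\omega|\partial_\nu e|^2. \tag{5.2}
$$

Let $G=\Delta e+e^2$ and $\mathbf x=x-(\frac12,\dots,\frac12)$, so that $\mathbf x\cdot\nu=\frac12$ on $\partial\Omega$. At each time,

$$
\int_\Omega G\,\mathbf x\cdot\nabla e=\int_{\partial\Omega}\Big[\partial_\nu e\,\mathbf x\cdot\nabla e-\frac14|\nabla e|^2+\frac16e^3\Big]+\int_\Omega\Big[\frac{d-2}2|\nabla e|^2-\frac d3e^3\Big].
$$

The boundary integrand is at least $\frac18|\partial_\nu e|^2-C(|\nabla_{\rm tan}\gamma|^2+|\gamma|^3)$. Moreover,

$$
\int_\Omega e^3=\int_\Omega(eG+|\nabla e|^2)-\int_{\partial\Omega}\gamma\,\partial_\nu e.
$$

Young's inequality now gives

$$
\int_{\partial\Omega}|\partial_\nu e|^2\le C\int_\Omega(G^2+e^2+|\nabla e|^2)+C\int_{\partial\Omega}(\gamma^2+|\nabla_{\rm tan}\gamma|^2+|\gamma|^3).
$$

Since $G=J+(k/3-2u)e-\rho$, it follows that $\int_\Sigma\omega|\partial_\nu e|^2\le C(Y+\mathcal N)$. Taking $\delta$ small in (5.2) gives $Y\le C\mathcal N$, which implies the claim. ∎

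## 6. Discussion and Outlook

For the linear problems in [4], weakening the mismatch norm only weakens the norm in which the error is controlled. For the quadratic reaction–diffusion equation on the cube with $d\ge6$, it changes the set of zero-loss limits. Every reduced norm admits every smooth supersolution as such a limit, whereas the $H^1\cap L^3$ norm admits only the solution. The latter norm involves only first derivatives and single integrals, so it can be sampled directly.

Our results concern the loss and the error bounds that can be deduced from it. We do not show that gradient descent–ascent produces the networks constructed here, and we give no bound on their size. The examples have tall, narrow peaks, and they do not exclude estimates whose constants depend on a supremum bound for the network class. They show that a convergence proof for $d\ge6$ with a reduced norm must use information about the class or the algorithm beyond the size of the loss.

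Three questions are not settled here. We have not characterized the zero-loss limits for $d=5$. We do not know whether the construction can satisfy the lateral condition exactly when $d\ge7$. Finally, the stronger data norm $H^1(\Omega)\times H^{3/2,3/4}(\Sigma)$ in [4] is covered by neither Theorem 6 nor Theorem 10.

## Appendix A. Proof of Lemma 3

The self-adjoint operator $\mathcal A$ has essential spectrum $(-\infty,0]$, and $\langle\mathcal AW,W\rangle=\int W^3>0$. It therefore has a largest eigenvalue $\mu>0$, with a positive, exponentially decaying eigenfunction $\phi$. Normalize $\|\phi\|_\infty=\mu$.

For large $n$, the function $W-e^{-\mu n}\phi$ is a nonnegative stationary supersolution. Let $V_n$ be the solution with this value at $s=-n$. Then $0\le V_n\le W$, and $V_n$ is nonincreasing in $s$. The difference $D=W-V_n$ solves $D_s=\mathcal AD-D^2$. Comparison gives

$$
\frac{e^{\mu s}}{1+e^{\mu s}}\,\phi\le W-V_n\le e^{\mu s}\phi, \tag{A.1}
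$$

because the left side is a subsolution of this equation and the right side is a supersolution. By interior estimates, a subsequence converges to a smooth entire solution $V$. It is nonincreasing in $s$ and satisfies $0\le V\le W$ and (A.1).

As $s\to+\infty$, $V$ decreases to a stationary solution with $0\le V_\infty\le W-\phi$. Green's identity, justified by the decay of $W$, gives

$$
\int WV_\infty(W-V_\infty)=0.
$$

Hence $V_\infty=0$. The convergence is uniform, by Dini's theorem and the bound $V\le W$.

Since $W\le C|\xi|^{-4}$, we have

$$
n(\tau):=\|e^{\tau\Delta}V(s_0)\|_\infty\le\min\big(\|V(s_0)\|_\infty,\ C\tau^{-2}\big).
$$

Fix $s_0$ so large that $\int_0^\infty n\le\frac12$. As in [24], the function $\big(1-\int_0^\tau n\big)^{-1}e^{\tau\Delta}V(s_0)$ is a supersolution. Thus $V(s_0+\tau)\le C\tau^{-2}$. Combined with $V\le W$, this gives

$$
V\le C\varrho^{-4},\qquad\varrho=\big(1+|\xi|^2+\max(s,0)\big)^{1/2}.
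$$

Interior estimates on parabolic cylinders of radius $\varrho/4$ yield

$$
|\nabla^a\partial_s^bV|\le C_{a,b}\,\varrho^{-4-a-2b}. \tag{A.2}
$$

Finally, $D=W-V$ solves the linear equation $D_s=\Delta D+(W+V)D$, whose coefficient has bounded derivatives. By (A.1) and interior estimates on unit cylinders,

$$
|\nabla^a\partial_s^b(W-V)|\le C_{a,b}\,e^{\mu s-c|\xi|}\qquad\text{for }s\le0. \tag{A.3}
$$

Estimate (A.3) gives (b), and (A.2) gives (c). Together they give (a). ∎
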